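# Critical Deadlines for Linear Clock Constraints in Finite-Domain Situation Calculus Theories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reachability in finite-domain situation calculus theories with clocks is decidable if clocks are compared with constants, and undecidable if they may be added. We ask how much arithmetic becomes admissible when the goal must be reached by a deadline. We answer this for every finite set of rational linear expressions over clocks, where each expression may be tested with $<$, $=$, and $>$ and the initial situation is completely known. Each set has a *critical deadline*, possibly zero or infinite, which can be read off the coefficients. For each fixed deadline below it, reachability is decidable, and PSPACE-complete for theories of bounded arity. Above it, reachability is undecidable. We also settle the critical deadline itself. For example, comparing $x+y$ with $1$ is decidable exactly for deadlines below $1$. If the deadline is a binary input, the problem for bounded arity is PSPACE-complete, NEXPTIME-complete, or undecidable. Finally, we strengthen the recent undecidability theorem for three-clock timed automata with additive constraints: it holds even if every accepting run lasts exactly three time units.

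## 1 Introduction

Agents in the physical world rarely have unlimited time. A robot has to finish before its battery runs out, and a plan that succeeds later is of no use. Deadlines can also make reasoning easier, as several undecidable problems about real-time systems become decidable over a bounded interval. This does not happen automatically, because in dense time any number of actions may occur before the deadline.

Hofmann, Schupp, and Lakemeyer [9] study dense time in the situation calculus over finitely many objects. They identify two sources of undecidability: arithmetic *updates* of real-valued fluents, and arithmetic *comparisons* such as $x+y=1$. They show that bounding the fluents does not help against updates, and they obtain decidability by excluding both features. One combination is not covered by their analysis. Suppose that all real-valued fluents are proper clocks and that the elapsed time is bounded. Which arithmetic comparisons can then be allowed, and for how long?

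We answer this question for all linear comparisons with rational coefficients, assuming that an expression that may be compared may also be tested for equality. The answer depends on the numerical value of the deadline $T$. Comparing $x+y$ with $1$ is decidable iff $T<1$. Comparing $x-2y$ with $1$ is decidable iff $T\le 1$. Comparing $2x-y$ with $1$ is decidable for every $T$. Apart from comparisons that depend only on the order of the clocks and on which of them are zero, those that are decidable for all deadlines are exactly
$$x \bowtie c+\lambda_1y_1+\dots+\lambda_ky_k\qquad\text{with } c>0,\quad \lambda_i\ge 0,\quad \textstyle\sum_i\lambda_i\le 1 .$$
The same decidability boundary holds for timed automata.

Section 2 reviews earlier work, and Section 3 introduces the model. Section 4 defines the critical deadlines and proves undecidability, including the result for three clocks. Section 5 gives the matching decision procedure and the complexity bounds. Section 6 transfers the classification to Golog programs, and Section 7 concludes. Proofs that are only outlined in the text are given in full in the appendix.

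## 2 Related Work

Clocked action theories [9] bring the timed automata of Alur and Dill [1] into Reiter's situation calculus [12]. Bérard and Dufourd [2] extended timed automata by additive constraints $x+y\bowtie c$. They showed that emptiness is decidable with two clocks and undecidable with four. Krishna, Latha, and Reji [10] recently proved undecidability for three clocks. Both reductions work in frames of one time unit, and the number of frames grows with the simulated computation. They therefore do not apply under a deadline. We reuse their observation that an additive guard halves a distance [2], and that repeated midpoints write binary expansions [10].

Ouaknine, Rabinovich, and Worrell [11] showed that bounding time makes language inclusion for timed automata decidable. Brihaye et al. [3, 4] proved that time-bounded reachability is NEXPTIME-complete for rectangular hybrid automata with non-negative rates. The atomic guards of these automata involve one variable each. Our decision procedure borrows their idea of cutting a run into short windows and retaining a few distinguished steps in each.

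Brihaye et al. [3] also proved time-bounded undecidability for variables with different fixed positive rates and diagonal guards. After rescaling, these are clocks compared by weighted differences. Thus some sets of linear guards were known to be undecidable in bounded time. We are not aware of an earlier classification of such sets, or of a time-bounded undecidability result for additive constraints.

Two further ingredients are known. Lemma 5 is a binary variant of the shift problem for finite automata studied by Endrullis, Shallit, and Smith [7]. The NEXPTIME lower bound stores values by the wrapping technique used by Henzinger et al. [8].

## 3 Linear Constraints in the Situation Calculus

### 3.1 Basic Action Theories

We use the clocked basic action theories (BATs) of [9]. Such a theory has finitely many objects, fluent symbols, and action types. Its initial situation is completely known, and we assume that it is given by listing the true ground atoms.

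Every functional fluent is a *clock* with initial value $0$. The action $\mathit{wait}(t)$ is possible for every real $t\ge0$ and adds $t$ to all clocks. All other actions have only object arguments, take no time, and may reset clocks to $0$ under time-independent conditions. Preconditions, successor state axioms of relational fluents, and queries refer to time only through comparisons $x\bowtie m$, where $x$ is a clock term, $m\in\mathbb N$, and ${\bowtie}\in\{<,\le,=,\ge,>\}$. Their quantifiers range over objects. In particular, the effect of $\mathit{wait}(t)$ on relational fluents does not depend on $t$.

**Definition 1.** A *form* is an expression $\ell=a_1x_1+\dots+a_kx_k-c$ with $k\geq 1$, non-zero integers $a_i$, and $c\in\mathbb N$. Let $\Gamma$ be a finite set of forms. In a *$\Gamma$-clocked* BAT or formula, comparisons $\ell(x_1,\dots,x_k)\bowtie0$ with $\ell\in\Gamma$ may occur wherever $x\bowtie m$ may occur. The arguments are arbitrary clock terms, not necessarily distinct.

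Every rational linear comparison can be written in this way. The *duration* of a situation is the sum of the arguments of its $\mathit{wait}$ actions. For rational $T\ge0$, the problem $\mathrm{Reach}(\Gamma,T)$ asks, given a $\Gamma$-clocked BAT and query $\phi$, whether some executable situation of duration at most $T$ satisfies $\phi$. This is the time-bounded reachability problem of [9] for theories in which one clock is never reset. By *bounded arity* we mean that the arities of all symbols are bounded by a constant.

### 3.2 Automata

It is convenient to work with ground theories. An *atom* over a finite set $X$ of clocks is a function $x-m$ or $\ell(x_1,\dots,x_k)$ of the clock values, where $m\in\mathbb N$ and $\ell\in\Gamma$. A *$\Gamma$-automaton* is a finite graph of locations, with one initial location and some final ones. Every edge carries a set of clocks to be reset and a *guard*, which is a conjunction of sign conditions on atoms.

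Consider a path $e_1\cdots e_N$ from the initial location and times $0=t_0\le t_1\le\dots\le t_N$. Let $\mathrm{last}(x,i)$ be the largest $j<i$ such that $e_j$ resets $x$, or $0$ if there is none. The valuation at step $i$ is
$$\nu_i(x)=t_i-t_{\mathrm{last}(x,i)}.$$
The timed path is a *run* if each $\nu_i$ satisfies the guard of $e_i$. Its duration is $t_N$, and it is *accepting* if it ends in a final location.

**Lemma 2.** Fix $\Gamma$. There are effective translations in both directions between $\Gamma$-clocked BATs with a query and $\Gamma$-automata that preserve reachability within every deadline.

1. An automaton is translated in polynomial time into a BAT with the same clocks and without object arguments.
2. For bounded arity, the automaton of a BAT has polynomially many clocks and atoms. Its locations and edges have descriptions of polynomial size, which can be recognized in polynomial space.

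*Proof Idea.* Edges become actions. Conversely, sets of true ground fluents become locations. ∎

## 4 Reachability Within a Deadline

For a form $\ell$, let $A$ be the sum of its positive coefficients and $B$ the sum of the absolute values of its negative coefficients. If $A>0$, let $\mu$ be the least positive coefficient. The constant $c$ does not count as a coefficient.

**Definition 3 (Safe Deadlines).** Each form has exactly one of the following types, which determines the deadlines that are *safe* for it.

| Type | Condition | Safe deadlines |
|---|---|---|
| order | $c>0$ and $A=0$; or $c=0$ and all coefficients have one sign; or $\ell=a(x_1-x_2)$ | all |
| averaging | $c>0$, $B\le A$, exactly one positive coefficient | all |
| contracting | $c>0$, $B\le A$, at least two positive coefficients | $T<c/(A-\mu)$ |
| expanding | $c>0$, $0<A<B$ | $T\le c/A$ |
| homogeneous | $c=0$, not an order form | $T=0$ |

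A deadline is safe for $\Gamma$ if it is safe for all its forms. The *critical deadline* of $\Gamma$ is the supremum of its safe deadlines.

**Example 4.** Suppose that the coffee robot of [9] started brewing two pots $x$ and $y$ time units ago. A bound $x+y\le4$ on their combined brewing time is contracting. It can be violated as soon as two time units have passed, but all deadlines $T<4$ are safe. The condition $x\ge 1+y/2$ comes from the averaging form $2x-y-2$, so every deadline is safe for it. The similar condition $x\ge1+2y$ is expanding, and only deadlines $T\le1$ are safe.

We will show that $\mathrm{Reach}(\Gamma,T)$ is decidable exactly for safe $T$. This section proves the negative half.

### 4.1 Echo Words

Under a deadline, we cannot spend one time unit on each step of a simulation. Instead, the automaton will guess an entire computation and verify it with two equations. The following problem makes this possible.

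For a word $w=w_0\cdots w_{n-1}$ over $\{0,1,2\}$, let $P_d(w)=\{j\mid w_j=d\}$. We call $w$ an *echo word with delay* $L\ge1$ if $P_2(w)=P_1(w)+L$. We call it *$r$-spaced* if $|P_1(w)|\ge2$, $P_1(w)\subseteq 2r\mathbb N$, and $P_2(w)\subseteq r+2r\mathbb N$. The delay of an $r$-spaced echo word is an odd multiple of $r$.

**Lemma 5.** For every $r\ge1$, it is undecidable whether a given regular language of $r$-spaced words contains an echo word.

*Proof Idea.* The letters $1$ and $2$ encode two sequences of Turing machine configurations. A finite automaton checks that aligned configurations are successors of one another. The echo condition says that the two sequences are equal. ∎

### 4.2 Undecidability

Consider the guard $px+qy=c$ with $p>0$ and $p+q\ne0$, and put
$$\theta=\frac cp,\qquad \rho=\frac q{p+q}.$$
If $x$ was last reset at time $\varepsilon$ and $y$ at time $s$, then the guard holds at time $t$ iff
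$$t-\theta=\rho\,(s-\theta)+(1-\rho)\,\varepsilon. \tag{1}$$
If we keep $x$ and repeatedly reset $y$ under this guard, we merely obtain a geometric sequence. However, suppose that each step may choose among several clocks $x$ that were reset at almost the same time. Then the choices are recorded as digits in the time of the last step.

**Lemma 6.** Let $p>0$, $q$, and $c\ge0$ be integers, and let $T$ be rational. Assume that either

1. $q>0$, $c>0$, and $T\ge c/p$, or
2. $q<-p$ and $T>c/p$.

Then reachability within $T$ is undecidable for automata with five clocks whose guards use only comparisons of the shapes $px+qy=c$, $x=0$, and $x>0$.

*Proof Idea.* Two clocks are reset at small unknown times $\varepsilon_1,\varepsilon_2>0$. While the automaton reads a word, two other clocks follow (1). They end up equal iff
$$\varepsilon_1\sum_{j\in P_1}\rho^{-j}=\varepsilon_2\sum_{j\in P_2}\rho^{-j}.$$
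A first word forces $\varepsilon_1/\varepsilon_2=\rho^{-L}$. A second word then passes the test iff it is an echo word with delay $L$. ∎

**Theorem 7.** If $T$ is not safe for $\Gamma$, then $\mathrm{Reach}(\Gamma,T)$ is undecidable, even for BATs with six clocks and without object arguments.

*Proof.* Let $T$ be unsafe for $\ell\in\Gamma$. One extra clock $z$ lets us substitute $0$ for variables of $\ell$: we precede each edge by an unguarded edge that resets $z$, and add $z=0$ to the guard. By Lemma 2, it now suffices to obtain a guard as in Lemma 6 by substituting $x$, $y$, and $0$ into $\ell$.

If $\ell$ is contracting, substitute $y$ for one variable with coefficient $\mu$, $x$ for the other variables with positive coefficients, and $0$ for the rest. This gives $p=A-\mu$ and $q=\mu$, and case 1 applies.

If $\ell$ is expanding, substitute $x$ for the variables with positive coefficients and $y$ for the others. This gives $p=A$ and $q=-B$, and case 2 applies.

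If $\ell$ is homogeneous, then $T>0$, both signs occur, and we may replace $\ell$ by $-\ell$. If $A\ne B$, we may assume $A<B$ and proceed as for expanding forms. If $A=B$, then $\ell$ has at least three variables, so we may assume that it has two positive coefficients. Substitute $0$ for one variable with coefficient $\mu$, and treat the rest as for expanding forms. This gives $p=A-\mu>0$ and $q=-B<-p$, and case 2 applies. ∎

### 4.3 Additive Constraints with Three Clocks

For additive constraints, a somewhat later deadline allows us to halve the number of clocks.

**Theorem 8.** Emptiness is undecidable for timed automata with three clocks $x,y,z$ whose guards are conjunctions of
$$x=1,\qquad z=1,\qquad x+y=1,\qquad z+y=1,$$
even if every accepting run has duration exactly $3$. Hence $\mathrm{Reach}(\{x_1+x_2-1\},3)$ is undecidable for BATs with three clocks.

*Proof Idea.* The clock $z$ lags behind $x$ by an unknown amount $\varepsilon$. During the first time unit, the automaton reads the binary digits of an integer $V$ and checks $\varepsilon V=1$. During the next two, it reads an integer $W$ and crosses time $2$ after $L$ digits. Its final test amounts to $\varepsilon W=2^L+1$. Thus $W=(2^L+1)V$. If $V$ has ones only at even positions and $L$ is odd, this is the echo condition. ∎

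The number of clocks in the emptiness statement is optimal, since emptiness is decidable for two clocks [2].

**Example 9.** The echo word $1212$ has $L=1$, $V=5$, and $W=15$, so $\varepsilon=1/5$. The clock $x$ is reset at times $1$ and $2$, and $z$ at $1/5$, $6/5$, and $11/5$. The digits $1,0,1,0$ of $V$ reset $y$ at $3/5$, $4/5$, $1$, and $1$. The digits $1,1,1,1$ of $W$ reset it at $8/5$, $12/5$, $14/5$, and $3$. Just before each reset, $z+y=1$ holds if the digit is $1$, and $x+y=1$ holds if it is $0$.

## 5 Safe Deadlines

We now show that a safe deadline makes all but boundedly many time points of a run irrelevant, except for their order. In Sections 5.1 and 5.2, let $T>0$ be safe for $\Gamma$. In particular, $\Gamma$ contains no homogeneous form.

### 5.1 Timers

The *order type* of a valuation is the weak ordering of the clock values and $0$. It determines the signs of the atoms $x-0$ and of all instances of order forms. We call these *order atoms* and all other atoms *timers*. A *trigger* of a timer is a clock that occurs in a position with a positive coefficient.

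Let $\eta$ be the minimum of $1$ and the following numbers:

- $c/A$ for each averaging or expanding form in $\Gamma$;
- $\big(c-(A-\mu)T\big)/A$ for each contracting form in $\Gamma$.

Since $T$ is safe, $\eta>0$.

**Lemma 10.** Let $h$ be a timer and $\nu,\nu'\in[0,T]^X$.

1. If $\nu(x)<\eta$ for some trigger $x$ of $h$, then $h(\nu)<0$.
2. If $\nu'$ results from $\nu$ by a delay, or by resetting clocks that are not triggers of $h$, then $\operatorname{sgn}h(\nu')\ge\operatorname{sgn}h(\nu)$.

*Proof.* Resetting clocks that are not triggers removes only non-positive summands, so it cannot decrease $h$.

Let the form of $h$ be averaging or contracting. This includes $x-m$ for $m\ge1$. As averaging forms have $A=\mu$, we have $A\eta+(A-\mu)T\le c$ in both cases. If a trigger $x$ with $\nu(x)<\eta$ occurs in a position with coefficient $a_j>0$, then
$$h(\nu)\le a_j\nu(x)+(A-a_j)T-c<A\eta+(A-\mu)T-c\le0 .$$
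A delay $d$ changes $h$ by $(A-B)d\ge0$.

Let the form be expanding. Then $h(\nu)\le AT-c\le0$, and $h(\nu)=0$ requires that all triggers have the value $T=c/A\ge\eta$. This proves the first claim. For the second, only the case $h(\nu)=0$ matters, and then no positive delay stays within $[0,T]^X$. ∎

### 5.2 Sketches

Within a time interval shorter than $\eta$, the sign of a timer is thus non-decreasing until a trigger is reset, and negative afterwards. A sketch records this discrete information about a run.

**Definition 11 (Sketch).** Consider a path $e_1\cdots e_N$ from the initial location to a final one. Label each step $i$ with

- a bit $d_i$, which says whether the delay before it is positive,
- an integer $\omega_i$, where $0=\omega_0\le\omega_1\le\dots\le\omega_N\le T/\eta$, and
- a sign $\sigma_i(h)\in\{-1,0,1\}$ for each atom $h$ of the automaton.

A *window* is a maximal set of steps $i\ge1$ with the same $\omega_i$. A step is *blocked* for a timer $h$ if an earlier step in its window resets a trigger of $h$. The labeled path is a *sketch* if the following hold.

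- (S1) Each $\sigma_i$ satisfies the guard of $e_i$.
- (S2) On order atoms, each $\sigma_i$ agrees with the order type determined by $d_1,\dots,d_i$ and the earlier resets.
- (S3) For each timer $h$, we have $\sigma_i(h)=-1$ at blocked steps, and $\sigma_i(h)$ is non-decreasing along the unblocked steps of each window.

For each window, timer $h$, and sign, consider the steps of the window that are unblocked for $h$ and assign this sign to $h$. The first and the last of them, if there are any, are *checkpoints*. A *marking* is a set of steps that contains $0$, the first and last step of each window, all checkpoints, and $\mathrm{last}(x,i)$ for each checkpoint $i$ and clock $x$. With $n$ clocks and $m$ timers, every sketch has a marking of size at most
$$K=1+(\lfloor T/\eta\rfloor+1)\big(2+6m(n+1)\big).$$

The *system* of a marked sketch has a variable $t_i$ for each marked step and consists of the following linear constraints:

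- $t_0=0$ and $t_N\le T$;
- $\omega_i\eta\le t_i<(\omega_i+1)\eta$ for each marked $i$;
- for consecutive marked steps $j<i$, the equation $t_j=t_i$ if $d_{j+1}=\dots=d_i=0$, and $t_j<t_i$ otherwise;
- $\operatorname{sgn}h(\nu_i)=\sigma_i(h)$ for each checkpoint $i$ and timer $h$.

**Lemma 12.** The automaton has an accepting run of duration at most $T$ iff some sketch with a marking of size at most $K$ has a solvable system.

*Proof.* We begin with an observation that does not depend on the guards. Suppose that all steps of a path have non-decreasing times in $[0,T]$ with $\lfloor t_i/\eta\rfloor=\omega_i$. Then the actual signs $\operatorname{sgn}h(\nu_i)$ satisfy (S3). Indeed, at a blocked step some trigger is below $\eta$, so Lemma 10(1) applies. The unblocked steps form a prefix of their window, and no trigger is reset between them, so Lemma 10(2) applies.

($\Rightarrow$) Label the run with its actual delay bits, its actual signs, and $\omega_i=\lfloor t_i/\eta\rfloor$. By the observation, this is a sketch. The times of the run solve the system for any marking.

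($\Leftarrow$) Take a solution. Between consecutive marked steps $j<i$, divide $t_i-t_j$ equally among those steps in $\{j+1,\dots,i\}$ whose delay bit is $1$. All steps now have times, and the delay before step $i$ is positive iff $d_i=1$. Every step lies between the first and last step of its window, so $\lfloor t_i/\eta\rfloor=\omega_i$ for all $i$.

We claim that $\sigma_i(h)$ is the actual sign of $h$ at step $i$. For order atoms, this follows from (S2). If $h$ is a timer and $i$ is blocked for $h$, both signs are $-1$. Otherwise, $i$ lies between two checkpoints of its window that are unblocked for $h$ and have the label $\sigma_i(h)$. The system makes their actual signs equal to this label. By the observation, the actual sign is non-decreasing between them, and hence constant. By (S1), all guards hold. ∎

### 5.3 Decidability

A sketch may be long, but it need not be stored.

**Lemma 13.** Fix $\Gamma$. Reachability within a safe deadline $T>0$ is decidable. For bounded arity, it has a nondeterministic algorithm that uses space $\mathrm{poly}(I,T/\eta)$ and time $2^{\mathrm{poly}(I)}\,\mathrm{poly}(1+T/\eta)$, where $I$ is the size of the input, including $T$.

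*Proof Idea.* Guess a marked sketch step by step, keep only its system, and solve the system by linear programming. ∎

This completes the classification.

**Theorem 14.** Let $\Gamma$ be a finite set of forms and $T\ge0$ a rational number. Then $\mathrm{Reach}(\Gamma,T)$ is decidable iff $T$ is safe for $\Gamma$. In that case, it is PSPACE-complete for bounded arity.

*Proof.* Theorem 7 covers unsafe deadlines. For safe $T>0$, the ratio $T/\eta$ is a constant, so Lemma 13 and Savitch's theorem give the upper bound. For $T=0$, all clocks remain $0$, and it suffices to search the graph of locations from Lemma 2. The lower bound holds without any clocks, because propositional STRIPS planning is PSPACE-hard [5]. ∎

We can also make the deadline part of the input. Call an averaging form *proper* unless it is $ax_1-c$ or $a(x_1-x_2)-c$.

**Theorem 15.** Fix $\Gamma$. For BATs of bounded arity and a deadline given in binary, reachability within the deadline is

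1. PSPACE-complete if $\Gamma$ contains only order forms and averaging forms that are not proper;
2. NEXPTIME-complete if $\Gamma$ contains only order and averaging forms, at least one of them a proper averaging form;
3. undecidable otherwise.

*Proof Idea.* The first case concerns ordinary timed automata. In the second, $\eta$ does not depend on $T$, so Lemma 13 gives the upper bound. A proper averaging form can compute weighted means of stored values in constant time, which suffices to operate two stacks. ∎

## 6 Realizing Golog Programs

We consider the Golog programs of [9] with the transition semantics given there. They are built from actions, $\mathit{wait}()$, and tests by sequence, branching, choice of an object, iteration, and interleaving. Executing $\mathit{wait}()$ chooses a non-negative delay. A program is *$\Gamma$-clocked* if its BAT and its tests are. A *realization* is an action sequence that takes the program to a final configuration.

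**Theorem 16.** Fix $\Gamma$ and a rational $T\ge0$. Whether a $\Gamma$-clocked program has a realization of duration at most $T$ is decidable iff $T$ is safe for $\Gamma$.

*Proof.* Over finitely many objects, the transition rules generate only finitely many remaining programs [6, 9]. The possible transitions and finality depend on a situation only through its relational fluents and the signs of the atoms. We may therefore add the remaining program to the locations in Lemma 2, allow only the actions for which it has a transition, and use finality as the query. The procedure of Section 5 applies to this automaton.

Conversely, let $\alpha_1,\dots,\alpha_k$ be the ground actions of a BAT other than $\mathit{wait}$. A query $\phi$ is reachable within $T$ iff the program $(\alpha_1\mid\dots\mid\alpha_k\mid\mathit{wait}())^*;\phi?$ has a realization of duration at most $T$. Now apply Theorem 7. ∎

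## 7 Conclusion

We determined for which deadlines linear clock comparisons can be added to finite-domain clocked BATs without losing decidability of reachability or program realization. Averaging constraints can be added for every deadline. Every form other than an averaging or order form has a finite critical deadline, beyond which the timing of a single run can certify an arbitrarily long computation.

Our reductions test equalities, so they do not classify languages that offer only one inequality and its negation. They also depend on the exact geometric scaling in (1), which is unavailable for non-linear comparisons such as $x^2+y^2=1$. Finally, we do not know the least deadline at which additive constraints become undecidable with three clocks.

## References

1. R. Alur and D. L. Dill. A theory of timed automata. *Theoretical Computer Science* 126, 1994.
2. B. Bérard and C. Dufourd. Timed automata and additive clock constraints. *Information Processing Letters* 75, 2000.
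3. T. Brihaye, L. Doyen, G. Geeraerts, J. Ouaknine, J.-F. Raskin, and J. Worrell. On reachability for hybrid automata over bounded time. *ICALP*, 2011. arXiv:1104.5335.
4. T. Brihaye, L. Doyen, G. Geeraerts, J. Ouaknine, J.-F. Raskin, and J. Worrell. Time-bounded reachability for monotonic hybrid automata: Complexity and fixed points. *ATVA*, 2013. arXiv:1211.1276.
5. T. Bylander. The computational complexity of propositional STRIPS planning. *Artificial Intelligence* 69, 1994.
6. J. Claßen and G. Lakemeyer. A logic for non-terminating Golog programs. *KR*, 2008.
7. J. Endrullis, J. Shallit, and T. Smith. Undecidability and finite automata. *DLT*, 2017. arXiv:1702.01394.
8. T. A. Henzinger, P. W. Kopke, A. Puri, and P. Varaiya. What's decidable about hybrid automata? *Journal of Computer and System Sciences* 57, 1998.
9. T. Hofmann, S. Schupp, and G. Lakemeyer. Decidable reasoning about time in finite-domain situation calculus theories. *TIME*, OASIcs 146, article 11, 2026.
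10. S. Krishna, D. Latha, and D. Reji. Three clocks suffice for undecidability of timed automata with additive constraints. arXiv:2612.07953, 2026.
11. J. Ouaknine, A. Rabinovich, and J. Worrell. Time-bounded verification. *CONCUR*, 2009.
12. R. Reiter. *Knowledge in Action*. MIT Press, 2001.

## A Proofs

### Proof of Lemma 2

Given an automaton, introduce a fluent for each location and an action for each edge. The action requires the source location and the guard, moves to the target location, and performs the resets. Waiting leaves the location unchanged. The query asks for a final location.

Given a BAT, let $X$ consist of its ground clocks. Take as atoms all $x-m$ with $x\in X$ and $m$ occurring in the input, and all instances of forms in $\Gamma$ over $X$. Let $F$ range over sets of ground relational fluents and $\sigma$ over assignments of signs to these atoms. A pair $(F,\sigma)$ determines which actions are possible, their effects on $F$, their resets, and the truth of the query.

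The automaton has locations $(F,\mathit{ready})$ and $(F,\mathit{waiting})$, one final location, and an extra clock $z$. It starts in $(F_0,\mathit{ready})$, where $F_0$ describes the initial situation. For each $\sigma$, the following edges leave $(F,\mathit{ready})$, all with guard $\sigma\wedge z=0$:

- for each possible action other than $\mathit{wait}$, an edge with its resets to $(F',\mathit{ready})$, where $F'$ is the result of the action;
- an edge to $(F',\mathit{waiting})$, where $F'$ is the result of waiting;
- an edge to the final location, if the query holds.

An unguarded edge that resets $z$ leads from $(F',\mathit{waiting})$ to $(F',\mathit{ready})$. Time passes only in waiting locations. Hence accepting runs correspond to executable situations of the same duration that satisfy the query.

For bounded arity and fixed $\Gamma$, both $F$ and $\sigma$ have polynomial size. Recognizing an edge amounts to evaluating first-order formulas on a finite structure, which takes polynomial space. ∎

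### Proof of Lemma 5

Let $M$ be a deterministic Turing machine with a one-way infinite tape. Write a configuration as a word of tape symbols in which the scanned symbol also carries the state. For configurations of equal length, write $E\vdash D$ if $M$ moves from $E$ to $D$ in one step without leaving the represented part of the tape. A finite automaton can check this relation by reading both words in parallel.

Let $\#$ and $\square$ be new symbols. Consider the two-track words
$$\begin{bmatrix}D_0\#\\ \square\cdots\square\end{bmatrix}
\begin{bmatrix}D_1\#\\ E_0\#\end{bmatrix}\cdots
\begin{bmatrix}D_k\#\\ E_{k-1}\#\end{bmatrix}
\begin{bmatrix}\square\cdots\square\\ E_k\#\end{bmatrix},\qquad k\ge0,$$
where the two rows of each block have equal length, $D_0$ is the initial configuration on a blank tape of any positive length, $E_{i-1}\vdash D_i$ for $1\le i\le k$, and $E_k$ is halting. These words form a regular language.

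Put $U=D_0\#\cdots D_k\#$ and $U'=E_0\#\cdots E_k\#$. If $U=U'$, then $D_0\vdash\dots\vdash D_k$ is a halting computation. Conversely, a halting computation, with all configurations padded to one length, gives a word with $U=U'$.

For a suitable $b$, encode $\square$ by $0^b$ and all other symbols by distinct words in $1\{0,1\}^{b-1}$. Let $Q$ and $Q'$ be the sets of positions of ones in the encoded upper and lower track. Then $|Q|\ge2$, $\min Q=0$, and $\min Q'=b(|D_0|+1)$. Hence $Q'$ is a translate of $Q$ iff $Q'=Q+b(|D_0|+1)$. This holds iff the codes of $U$ and $U'$ have their ones at the same positions. As each of their blocks starts with $1$, this is equivalent to $U=U'$.

Finally, replace each column with upper bit $\alpha$ and lower bit $\beta$ by the word $\alpha\,0^{r-1}\,(2\beta)\,0^{r-1}$. The resulting language is regular and computable from $M$. Its words satisfy $P_1=2rQ$ and $P_2=2rQ'+r$. They are therefore $r$-spaced, and one of them is an echo word iff $M$ halts on the blank tape. ∎

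### Proof of Lemma 6

We have $0<\rho<1$ in case 1 and $\rho>1$ in case 2. Choose $r$ such that $\rho^r\le1/2$ or $\rho^r\ge2$. For a finite set $P\subseteq\mathbb N$, let $S(P)=\sum_{j\in P}\rho^{-j}$. The map $S$ is injective on finite subsets of $r\mathbb N$: among the terms indexed by the symmetric difference of two distinct sets, the largest exceeds the sum of all others.

Let $R$ be a regular language of $r$-spaced words.

*Construction.* The clocks are $x_0,x_1,x_2,y_1,y_2$. The clock $x_0$ is never reset, and we put $\varepsilon_0=0$. The automaton first resets $x_1$ and $x_2$, in either order, on edges with guard $x_0>0$. Call the times of these resets $\varepsilon_1,\varepsilon_2>0$. These two clocks are not reset again. Next, an unguarded edge resets $y_1$ and $y_2$ together.

A *round* for a letter $d\in\{0,1,2\}$ consists of two edges, one for each $i\in\{1,2\}$, taken in either order. The edge for $i$ resets $y_i$. Its guard is $px_i+qy_i=c$ if $d=i$, and $px_0+qy_i=c$ otherwise. To *test* a word, the automaton performs one round per letter and then takes an edge with guard $y_1=0\wedge y_2=0$.

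The automaton tests some word $10^{L-1}2$, where $L$ is a positive multiple of $r$. It then tests some word $w\in R$ and accepts. Both words range over regular languages, so finitely many locations suffice.

Suppose that a test of a word $v$ of length $n$ begins when $y_1$ and $y_2$ were both last reset at time $s$. By induction on (1), the last reset of $y_i$ in this test occurs at time
$$\theta+\rho^n(s-\theta)+(1-\rho)\rho^{n-1}\,\varepsilon_i\,S(P_i(v)).$$
The two times coincide iff
$$\varepsilon_1S(P_1(v))=\varepsilon_2S(P_2(v)). \tag{2}$$

*Soundness.* In an accepting run, both tests begin and end with $y_1=y_2$, so (2) holds for both words. The first word gives $\varepsilon_1=\varepsilon_2\rho^{-L}$. Since $\varepsilon_2>0$, the second gives $S(P_1(w)+L)=S(P_2(w))$. Both sets lie in $r\mathbb N$, so they are equal, and $w$ is an echo word.

*Completeness.* Let $w\in R$ be an echo word with delay $L$, which is a multiple of $r$. The two tests take $N=L+1+|w|$ rounds. In case 1, put $\tau_0=\theta/2$. In case 2, put $\tau_0=\theta+\delta$, where $0<\delta<\rho^{-N}(T-\theta)$. In both cases, the numbers $\tau_j=\theta+\rho^j(\tau_0-\theta)$ satisfy
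$$0<\tau_0<\tau_1<\dots<\tau_N<T .$$

Put $\varepsilon_2=\varepsilon>0$ and $\varepsilon_1=\varepsilon\rho^{-L}$. Reset $y_1$ and $y_2$ at time $\tau_0$, and define their later reset times by (1). As $\varepsilon\to0$, both reset times of round $j$ tend to $\tau_j$. For sufficiently small $\varepsilon$, we therefore have $\varepsilon_1,\varepsilon_2<\tau_0$, all rounds lie in $(\tau_0,T)$, and each round ends before the next begins.

Take the two edges of each round in the order of their times. Their guards hold by (1). Both words satisfy (2), so in the last round of each test the two resets are simultaneous, and the closing edge can be taken at once. This is an accepting run of duration less than $T$.

The claim now follows from Lemma 5. ∎

### Proof of Theorem 8

Let $R$ be a regular language of $1$-spaced words. For $w\in R$, let $\bar w$ be the binary word obtained by replacing each $2$ by $1$. For a binary word $v$, put $[v]_j=\sum_{i<j}v_i2^i$ and $[v]=[v]_{|v|}$.

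*Construction.* To *read* the bit $0$, the automaton takes an edge with guard $x+y=1$ that resets $y$. To read the bit $1$, it does the same with guard $z+y=1$. It has three phases.

1. Reset $z$ on an unguarded edge, at a time that we call $\varepsilon$. Read a word $v\in\{00,10\}^*$. Reset $x$ under the guard $x=1\wedge x+y=1$.
2. Reset $z$ under the guard $z=1$. Read the first $L$ bits of $\bar w$, for some $w\in R$ and some odd $L$. Reset $x$ under the guard $x=1$.
3. Reset $z$ under the guard $z=1$. Read the remaining bits of $\bar w$. Enter the final location under the guard $x=1\wedge x+y=1$.

The automaton guesses $w$ letter by letter. Its locations store a state of a finite automaton for $R$ and the parity of the number of bits read.

Phase $i$ ends at time $i$, so every accepting run has duration $3$. While bits are read in phase $i$, the clock $x$ measures the time since $i-1$, and $z$ the time since $i-1+\varepsilon$. If $y$ was last reset at time $s$, call $u=i-s$ the *gap*. The bit $d$ can be read only at time $(s+i+d\varepsilon)/2$, and reading it changes the gap to
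$$(u-d\varepsilon)/2. \tag{3}$$
A change of phase adds $1$ to the gap. The closing guards of phases 1 and 3 say that the gap is $0$.

Phase 1 starts with gap $1$, and so does phase 2 in any run that reaches it. By (3), the gaps after $j$ bits of $v$ or $\bar w$, respectively, are
$$\frac{1-\varepsilon[v]_j}{2^j}\ \text{ in phase 1},\qquad
\frac{1-\varepsilon[\bar w]_j}{2^j}\ \text{ in phase 2},\qquad
\frac{2^L+1-\varepsilon[\bar w]_j}{2^j}\ \text{ in phase 3}. \tag{4}$$

*Soundness.* In an accepting run, (4) gives $\varepsilon[v]=1$ and $\varepsilon[\bar w]=2^L+1$. Hence $[\bar w]=[v]+2^L[v]$. The ones of $v$ form a set $Q$ of even positions, and $L$ is odd, so the addition has no carries. Thus the ones of $\bar w$ at even positions form $Q$, and those at odd positions form $Q+L$. As $w$ is $1$-spaced, $P_1(w)=Q$ and $P_2(w)=Q+L$.

*Completeness.* Let $w\in R$ be an echo word with delay $L$. Then $L$ is odd and $L<|w|$. Choose $v\in\{00,10\}^*$ with ones exactly at $P_1(w)$, and put $\varepsilon=1/[v]$. Since $P_1(w)$ contains two even numbers, $\varepsilon\le1/4$. We have $[\bar w]=(2^L+1)[v]$, so the times prescribed by (4) satisfy all guards. It remains to check that these times are non-decreasing.

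All gaps in (4) are non-negative. In phases 1 and 3, this follows from $[v]_j\le[v]$ and $[\bar w]_j\le[\bar w]$. In phase 2, the letter $2$ does not occur before position $L$, so $[\bar w]_j\le[v]$ for $j\le L$.

By (3), reading a bit therefore leaves at most half of the gap. So within phase $i$, the bits are read at non-decreasing times that do not exceed $i$. Phases 1 and 2 start with gap $1$, and phase 3 starts with gap at most $3/2$ because $L\ge1$. The first bit of phase $i$ is thus read no earlier than $i-3/4\ge i-1+\varepsilon$, which is the time at which $z$ is reset. Hence we have an accepting run.

Lemma 5 gives undecidability, and Lemma 2 transfers it to BATs. ∎

### Proof of Lemma 13

We apply Lemma 12 to the automaton from Lemma 2. The algorithm guesses the steps of a sketch one after another. For each step it also guesses whether the step is marked, using at most $K$ marks, the first of which is step $0$. The *record* of a step consists of:

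- its edge, its labels, and the order type of its valuation;
- the set of timers for which it is blocked;
- whether it is marked, the number of marks so far, and whether a positive delay has occurred since the previous mark;
- for each clock, the number of the mark at its last reset, or $\bot$ if that step was not marked.

Each record is determined by the previous record and the new guesses. The path condition and (S1)–(S3) can be checked on consecutive records.

By (S3), the unblocked steps of a window that assign a given sign to a timer are consecutive. Hence the records of a step and its two neighbors show whether it is a checkpoint, or the first or last step of a window. The algorithm keeps three consecutive records. It rejects if such a step is unmarked, or if the record of a checkpoint contains $\bot$. This ensures that the marks form a marking.

At each marked step, the algorithm writes down the corresponding constraints, naming variables by the numbers of their marks. At the end, it checks that the location is final and decides the system by linear programming.

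The space used is bounded by a computable function of the input, which proves decidability. For bounded arity, a record has $\mathrm{poly}(I)$ bits, because $\log K$ is polynomial in $I$. The system has size $\mathrm{poly}(I,K)$, and edges are checked in polynomial space. This gives the space bound.

If a triple of records repeats, then no mark was placed and no constraint was written in between, so that part of the computation can be deleted. Hence $2^{\mathrm{poly}(I)}$ steps of the sketch suffice. Each takes at most exponential time, and linear programming is polynomial in the size of the system. This gives the time bound. ∎

### Proof of Theorem 15

(3) Some rational deadline is unsafe for $\Gamma$, so Theorem 7 applies.

(1) All comparisons are Boolean combinations of $x\bowtie b$ and $x-y\bowtie b$ with rational $b$. Rescale time so that these constants and $T$ are integers, and add a never-reset clock to enforce the deadline. Take clock regions [1] for a maximal constant that is at least $T$. As no clock exceeds $T$, a region determines the truth of all these comparisons. Regions have descriptions of polynomial size, so the region graph can be searched in polynomial space. Hardness follows as in Theorem 14.

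(2) Membership follows from Lemma 13, since $\eta$ is independent of $T$. For hardness, take a proper averaging form. It has a coefficient $-\beta$ with $0<\beta<A$. Put $\lambda=\beta/A\in(0,1)$ and $\theta=c/A$. By substituting $0$ as in Theorem 7, we obtain the guards $x-\lambda y=\theta$ and $x\bowtie\theta$.

*Registers.* A clock $g$ is reset whenever $g=\theta$, which divides time into periods. We simulate a constant number of registers with values in $(0,\theta)$. Register $u$ has a clock $x_u$, which is reset exactly once per period, under the guard $0<g<\theta$. The value of $u$ is the value of $g$ at that moment. The resets of different registers may come in any order. Each of the following operations takes one period.

- *Keep or guess.* A reset with the additional guard $x_u=\theta$ keeps the value of $u$. A reset without this guard guesses a new value. In the first period, all values are guessed. Later, registers are kept unless stated otherwise.
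- *Compare.* Suppose that the edge for $u$ is taken before the edge for $v$. Then $u\le v$, and testing $x_u=0$ or $x_u>0$ on the later edge distinguishes $u=v$ from $u<v$.
- *Test a mean.* Let $u,v,m$ be distinct registers with $u\le v$. The edge for $u$ is taken before the edge for $v$. The edge for $v$ also performs this period's reset of $x_m$ and has the additional guard $x_m-\lambda x_u=\theta$. At that moment, $x_u=v-u$ and $x_m=\theta+v-m$. So the guard holds iff $m=\lambda u+(1-\lambda)v$.

The last operation overwrites $m$. However, we can copy a register by guessing and comparing, and then test the copy. Guessing and testing thus computes $\lambda u+(1-\lambda)v$ for $u\le v$ in a constant number of periods.

*Stacks.* Guess two values $\mathit{lo}<\mathit{hi}$ and keep them. Taking two successive means with $\mathit{lo}$, or with $\mathit{hi}$, computes
$$f_0(v)=\mathit{lo}+(1-\lambda)^2(v-\mathit{lo}),\qquad f_1(v)=\mathit{hi}-\lambda^2(\mathit{hi}-v).$$
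Both functions map $[\mathit{lo},\mathit{hi}]$ injectively into itself. Their images are disjoint, because $\lambda^2+(1-\lambda)^2<1$.

A stack starts with an arbitrary value in this interval. To push the bit $d$, replace its value $v$ by $f_d(v)$. To pop, guess $d$ and $v'\in[\mathit{lo},\mathit{hi}]$, verify $f_d(v')=v$, and replace $v$ by $v'$. On a non-empty stack, the only successful guess is the last bit pushed together with the previous value. Each operation takes a constant number of periods.

Fix a nondeterministic one-tape Turing machine for a NEXPTIME-complete language, all of whose computations on inputs of length $n$ halt within $2^{\pi(n)}$ steps for a polynomial $\pi$. Two binary stacks with encoded bottom markers simulate each of its steps by a constant number of operations. Given an input, we build in polynomial time an automaton that pushes the input and then runs this simulation. For a suitable constant $C$, the machine accepts iff the automaton has an accepting run of duration at most $C\theta\,(n+2^{\pi(n)})$. This deadline has polynomially many bits, and Lemma 2(1) completes the reduction. ∎
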